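# Negative Regret of Policy Gradient Algorithms for Infinite Horizon Average Reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret against the best policy of a parameterized class in an average reward Markov Decision Process (MDP). This regret consists of an optimization error and a drift term caused by changing the policy along the trajectory. Existing analyses bound the drift term in absolute value. We compute it and find that it can be a gain larger than the optimization error.

Near a nondegenerate optimum, policy gradient with step sizes $\alpha_k$ has regret $c\sum_k\alpha_k$ to leading order, with an explicit constant $c$ that can have either sign. Plain REINFORCE can therefore have negative linear regret. Under a rank condition, an actor that updates before it acts does so unless all policies have the same average reward.

We also determine, without any concavity assumption, the largest gain available to a learner whose parameter moves by at most $v$ per step. It is $(\kappa+o(1))v$ per step, where $\kappa$ is given by a variational formula and has worst-case order $t_{\mathrm{mix}}^{3/2}$.

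## 1 Introduction

In Reinforcement Learning (RL), an agent improves its behavior while interacting with an unknown environment. The infinite horizon average reward setup models systems that are never reset, such as communication and transportation networks. The agent is judged by the rewards it collects on the same trajectory from which it learns.

When the state space is large, the agent commonly searches a parameterized class $\{\pi_\theta\}$ with a policy gradient (PG) algorithm. Bai, Mondal, and Aggarwal (2024) gave the first regret bound for general parameterizations in this setup. Their benchmark is $J^*=\sup_\theta J(\theta)$, the best average reward within the class. They split the regret into the accumulated gaps $J^*-J(\theta_k)$ and a drift term, which records how the value function changes at each update. They then show that the drift term is negligible for their algorithm, whose epochs are long.

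The gaps are nonnegative, but the drift term has no evident sign. Moreover, $J^*$ only limits what a *fixed* parameter can earn. This suggests a question: **can a PG algorithm earn more than the best policy in its class while its iterates converge to that policy, and how large can the excess be?** This paper answers both parts.

### 1.1 Challenges and Contribution

Recent gradient steps move the parameter toward a policy that suits recently visited states. If the trajectory stays among similar states, this displacement earns reward. The same displacement lowers $J(\theta)$. Both effects are linear in the step size, so comparing them requires their exact constants. Our results are as follows.

- **Exact regret of PG (Theorem 2).** With an update after every step, the leading constant is negative exactly when the long-run variance of the gradient samples exceeds twice their one-step variance. Long epochs remove the gain.
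- **Negative regret without knowing the model (Corollary 1).** For every $\beta\in(0,1)$, a PG algorithm converges to the optimal parameter and has regret $-\Theta(T^{1-\beta})$, unless the gradient at the optimum vanishes in every state separately. A small constant step size gives $-\Theta(T)$.
- **The largest possible gain (Theorem 3).** We find its first-order constant over all slowly moving learners, assuming only ergodicity and a bounded Lipschitz score. The difficulty is that the set of optimal parameters may be irregular, unbounded, or empty.
- **The sharp dependence on mixing (Lemma 4 and Proposition 1).** The drift is at most $9Gt_{\mathrm{mix}}^{3/2}$ per unit of parameter movement, where $G$ bounds the score. The analysis of Bai et al. gives $\tilde{\mathcal O}(Gt_{\mathrm{mix}}^2)$. The exponent $3/2$ is optimal.

## 2 Related Works

Wei et al. (2020) obtained $\tilde{\mathcal O}(\sqrt T)$ regret by policy optimization in tabular ergodic MDPs. For general parameterizations, Ganesh, Mondal, and Aggarwal (2025) improved the $\tilde{\mathcal O}(T^{3/4})$ rate of Bai et al. to $\tilde{\mathcal O}(\sqrt T)$, and Ganesh and Aggarwal (2025) treated unichain MDPs. These are upper bounds, and they leave the sign of the regret open. Even-Dar, Kakade, and Mansour (2009) and Walton (2020) also treat policy drift as an error to be bounded. The $\Omega(\sqrt T)$ lower bound of Auer, Jaksch, and Ortner (2008) is a worst-case bound against the unrestricted optimal policy, so it does not conflict with our results.

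| Work | Regret | Type | Condition on the class |
|---|---|---|---|
| Bai et al. (2024) | $\tilde{\mathcal O}(T^{3/4})+T\sqrt{\epsilon_{\mathrm{bias}}}$ | Upper bound | Fisher non-degeneracy |
| Ganesh, Mondal, and Aggarwal (2025) | $\tilde{\mathcal O}(\sqrt T+T\sqrt{\epsilon_{\mathrm{bias}}})$ | Upper bound | Fisher non-degeneracy |
| Theorem 2 (PG) | $c\sum_k\alpha_k$, possibly $-\Theta(T)$ | Exact leading term | Curvature around the optimum |
| Theorem 3 (best learner of speed $v$) | $-\kappa vT$ | Exact leading term | None |

*Table 1: Results for ergodic MDPs with regular scores. Here $\epsilon_{\mathrm{bias}}$ is the transferred function approximation error. The conditions differ between rows.*

In other settings, adaptation is known to beat the best fixed parameter. Reuter and Zeidler (1999) showed this for LMS filters, whose small-step behavior under dependent data was studied by Mazo (1979). Sutton, Koop, and Silver (2007) demonstrated it experimentally in prediction and in Go. These are the closest precedents for Theorem 2. The gain from updating before acting resembles the be-the-leader inequality (Kalai and Vempala 2005). The oblivious case of Theorem 3 is related to adiabatic pumping (Parrondo 1998; Sinitsyn and Nemenman 2007). We know of no earlier exact expression for the drift term of PG or for the optimal gain.

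We borrow four techniques:

- the Poisson equation method (Benveniste, Métivier, and Priouret 1990);
- a total variance argument (Azar, Munos, and Kappen 2013);
- the inf-sup form of Mañé's critical value (Contreras et al. 1998);
- smoothing of convex Bellman inequalities (Krylov 2000).

## 3 Formulation

Consider an MDP $(\mathcal S,\mathcal A,r,P,\rho)$ with finite state and action spaces, rewards $r(s,a)\in[0,1]$, transition function $P$, and initial distribution $\rho$. The policy $\pi_\theta$, $\theta\in\mathbb R^{\mathrm d}$, induces a transition matrix $P^\theta$ and a reward vector $r^\theta$.

**Assumption 1.** Every policy induces an irreducible and aperiodic chain.

Let $d^\theta$ be the stationary distribution of $P^\theta$. Let $t_{\mathrm{mix}}$ be the least $t\ge1$ such that $\|(P^\theta)^t(s,\cdot)-d^\theta\|_{\mathrm{TV}}\le1/4$ for all $\theta,s$, and let $t_{\mathrm{hit}}=\sup_{\theta,s}1/d^\theta(s)$. Both are finite because the set of all stationary policies is compact.

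**Assumption 2.** The policies are positive. The score $\psi_\theta(s,a)=\nabla\log\pi_\theta(a|s)$ has norm at most $G$ and is $B$-Lipschitz in $\theta$.

Write $J(\theta)=\sum_sd^\theta(s)r^\theta(s)$ and $J^*=\sup_\theta J(\theta)$. Define

$$V^\theta=\sum_{t\ge0}\big((P^\theta)^tr^\theta-J(\theta)\big),\qquad Q^\theta(s,a)=r(s,a)-J(\theta)+\sum_{s'}P(s'|s,a)V^\theta(s').$$

The *local gradient* is $h^\theta(s)=\sum_a\nabla\pi_\theta(a|s)Q^\theta(s,a)$. Differentiating the Bellman equation gives

$$\nabla V^\theta=h^\theta-\nabla J(\theta)+P^\theta\nabla V^\theta,\qquad \nabla J(\theta)=\sum_sd^\theta(s)h^\theta(s).\tag{1}$$

**Definition 1.** A *learner* chooses $\vartheta_t$ using the history up to $s_t$ and private randomness, and then draws $a_t\sim\pi_{\vartheta_t}(\cdot|s_t)$. It is *$v$-slow* if $\|\vartheta_{t+1}-\vartheta_t\|\le v$ always. It is *oblivious* if it fixes its parameters before the interaction.

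The regret is $\mathrm{Reg}_T=\sum_{t<T}(J^*-r(s_t,a_t))$. By the Bellman equation, $J(\vartheta_t)-r(s_t,a_t)$ and $V^{\vartheta_t}(s_{t+1})-V^{\vartheta_t}(s_t)$ have the same expectation. Hence

$$\mathbf E[\mathrm{Reg}_T]=\sum_{t<T}\mathbf E[J^*-J(\vartheta_t)]-D_T+\mathbf E[V^{\vartheta_T}(s_T)-V^{\vartheta_0}(s_0)],\tag{2}$$

where the *drift term* is

$$D_T=\sum_{t<T}\mathbf E\big[V^{\vartheta_{t+1}}(s_{t+1})-V^{\vartheta_t}(s_{t+1})\big].$$

This is the decomposition of Bai et al. The drift term appears there with the opposite sign, which is harmless because they use only its absolute value. The last term of (2) is at most $4t_{\mathrm{mix}}$ in absolute value.

## 4 Algorithm

Fix a compact convex set $\Theta_0$, an epoch length $H$, and step sizes $\alpha_k=\alpha k^{-\beta}$ with $0\le\beta<1$.

> **Algorithm 1: Projected Policy Gradient**
>
> Choose $\theta_1\in\Theta_0$. For $k=1,2,\dots$:
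> 1. Follow $\pi_{\theta_k}$ for $H$ steps and record $\mathcal T_k=(s_{(k-1)H},a_{(k-1)H},\dots,s_{kH})$.
> 2. Compute an estimate $\omega_k+e_k$, where $\omega_k=\omega(\theta_k,\mathcal T_k)$ and $e_k$ is the error due to a critic, if one is used.
> 3. Set $\theta_{k+1}=\mathrm{Proj}_{\Theta_0}\big(\theta_k+\alpha_k(\omega_k+e_k)\big)$.

**Assumption 3.** The map $\omega(\cdot,\mathcal T)$ is Lipschitz on $\Theta_0$. If $\mathcal T$ follows $\pi_\theta$ from $d^\theta$, then $\omega(\theta,\mathcal T)$ has mean $\nabla J(\theta)$. The error $e_k$ is uniformly bounded, is determined by the history up to $s_{kH}$, and satisfies $\mathbf E\|e_k\|^4=o(\alpha_k^2)$ as $k\to\infty$.

We consider two kinds of estimators.

A **standard estimator** has the form $\omega=\frac1H\sum_{t<H}\xi_t$, where $\xi_t=\xi(\theta,s_t,a_t,s_{t+1})$ has conditional mean $h^\theta(s_t)$ given $s_t$. One example is $\xi_t=(Q^\theta(s_t,a_t)-V^\theta(s_t))\psi_\theta(s_t,a_t)$, which gives the direction of Bai et al. with exact advantages. Another is the all-action estimator $\xi_t=h^\theta(s_t)$ (see Ciosek and Whiteson 2018).

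The **look-ahead estimator** has $H=1$ and $\omega(\theta,(s_0,a_0,s_1))=h^\theta(s_1)$. It takes the all-action step at the newly observed state before acting there. It uses no future information.

The following critic supplies $Q^\theta$ when the MDP is unknown. As in Bai et al., $t_{\mathrm{mix}}$ is assumed to be known.

> **Algorithm 2: Plug-in Critic**
> 1. From the transition counts so far, set $\hat P(s'|s,a)=\frac{n(s,a,s')+1}{n(s,a)+|\mathcal S|}$. Let $\hat r$ be the observed rewards, with $0$ at unvisited pairs.
> 2. Return the $Q$ function of $\pi_{\theta_k}$ in $(\hat P,\hat r)$, clipped to $[-3t_{\mathrm{mix}},3t_{\mathrm{mix}}]$.

**Lemma 1.** Under Assumptions 1 and 2, the output $\hat Q_k$ after epoch $k$ satisfies $\mathbf E\|\hat Q_k-Q^{\theta_k}\|_\infty^4=\mathcal O(k^{-2})$.

Since $\beta<1$, using $\hat Q_k$ in any of the three estimators named above satisfies Assumption 3.

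## 5 Convergence Analysis

This section computes the first term of (2). An exact constant requires curvature at the optimum.

**Assumption 4.** The policies are $C^3$ in $\theta$. There are $\mu>0$ and an interior point $\theta^*$ of $\Theta_0$ with $J(\theta^*)=J^*$ such that

$$\langle\nabla J(\theta),\theta^*-\theta\rangle\ge\mu\|\theta-\theta^*\|^2\qquad\text{for all }\theta\in\Theta_0.$$

**Remark 1.** The inequality holds on a small ball around any maximizer with a negative definite Hessian. The assumption thus describes PG once it is confined to the basin of an optimum. It is not used in Section 6.1.

Below, $C$ denotes a constant that may change between occurrences. It may depend on the MDP, the class, $\Theta_0$, the estimator, and the bound on $e_k$, but not on $\alpha$, $k$, $v$, or $T$. We take $\alpha$ below a sufficiently small constant of this kind. The symbol $\mathbf E_*$ refers to the stationary trajectory with the parameter frozen at $\theta^*$.

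**Lemma 2.** Under Assumptions 1–4, the following hold for all sufficiently large $k$.

(a) $\mathbf E\|\theta_k-\theta^*\|^4\le C\alpha_k^2$.

(b) If $F(\theta,\mathcal T)$ is Lipschitz in $\theta$, then $|\mathbf EF(\theta_k,\mathcal T_k)-\mathbf E_*F(\theta^*,\mathcal T_1)|\le C_F\sqrt{\alpha_k}$.

Put $\Sigma_K=\sum_{k\le K}\alpha_k$. We write $X_K\simeq c\Sigma_K$ to mean

$$\limsup_{K\to\infty}\left|\frac{X_K}{\Sigma_K}-c\right|\le\begin{cases}C\sqrt\alpha,&\beta=0,\\0,&0<\beta<1.\end{cases}$$

Let $\sigma_\omega^2=\mathbf E_*\|\omega_1\|^2+2\sum_{k\ge2}\mathbf E_*\langle\omega_1,\omega_k\rangle$ be the long-run variance of the estimator.

**Theorem 1.** Under Assumptions 1–4, $\sum_{k\le K}\mathbf E[J^*-J(\theta_k)]\simeq\frac14\sigma_\omega^2\Sigma_K$.

This is the familiar cost of gradient noise in stochastic approximation. We next compare it with the drift term.

## 6 Regret Analysis

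**Lemma 3.** Under Assumptions 1–4, $D_{KH}\simeq\mathbf E_*\langle\omega_1,\nabla V^{\theta^*}(s_H)\rangle\,\Sigma_K$.

The drift term therefore has the same order as the optimization error. For a standard estimator, define

$$\sigma_n^2=\frac1n\mathbf E_*\Big\|\sum_{t<n}\xi_t\Big\|^2,\qquad\sigma_\infty^2=\lim_{n\to\infty}\sigma_n^2.$$

For the look-ahead estimator, use the same definitions with $\xi_t=h^{\theta^*}(s_t)$.

**Theorem 2.** Under Assumptions 1–4, Algorithm 1 satisfies

$$\mathbf E[\mathrm{Reg}_{KH}]\simeq c\,\Sigma_K,\qquad c=\frac H4\sigma_\omega^2-\mathbf E_*\langle\omega_1,\nabla V^{\theta^*}(s_H)\rangle.$$

In particular,

$$c=\frac{2\sigma_H^2-\sigma_\infty^2}{4}\quad\text{(standard)},\qquad c=-\frac{2\sigma_1^2+\sigma_\infty^2}{4}\quad\text{(look-ahead)}.$$

A standard estimator has $c<0$ exactly when one epoch captures less than half of the long-run variance. As $H\to\infty$, the constant tends to $\sigma_\infty^2/4\ge0$, so long epochs give up the gain.

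The all-action estimator with $H=1$ and the look-ahead estimator have the same optimization error to leading order. If successive states are independent, their regret constants are nevertheless $\sigma_1^2/4$ and $-3\sigma_1^2/4$. Even an exact convergence rate therefore does not determine the sign of the regret.

**Corollary 1.** Let Assumptions 1, 2, and 4 hold, and suppose $h^{\theta^*}\not\equiv0$. Run Algorithm 1 with the look-ahead estimator and Algorithm 2, with $\alpha$ sufficiently small. Then

$$\mathbf E[\mathrm{Reg}_T]=-\Theta(T^{1-\beta}).$$

If $\beta>0$, then also $\theta_k\to\theta^*$ in mean square.

If each map $\theta\mapsto\pi_\theta(\cdot|s)$ has rank $|\mathcal A|-1$ at $\theta^*$, then $h^{\theta^*}\not\equiv0$ holds unless all policies of the MDP have the same average reward.

Negative regret also occurs with neither a critic nor look-ahead.

**Example 1.** The state $s\in\{\pm1\}$ flips with probability $p\in(0,1)$ regardless of the action. An action is a pair of signs $(a,b)$, which $\pi_\theta$ draws independently with means $\frac12\sin\theta$ and $\frac12\cos\theta$. The reward is $\frac12+\frac14(sa+b)$.

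Here $J(\theta)=\frac12+\frac18\cos\theta$, so Assumption 4 holds on $[-3,3]$ with $\theta^*=0$. The Fisher information is at least $1/4$ on $\mathbb R$, so the assumptions of Bai et al. hold as well.

Since actions do not affect transitions, the REINFORCE sample $\xi_t=r_t\psi_\theta$, reward times score, defines a standard estimator. At $\theta=0$, the score is $a/2$, the local gradient is $s/8$, and $\mathbf E_*r_t^2=1/2$. Thus $\sigma_1^2=1/8$ and $\mathbf E_*\xi_0\xi_j=(1-2p)^j/64$ for $j\ge1$. With $H=1$, Theorem 2 gives

$$c=\frac{10p-1}{256p}.$$

For $p<1/10$, projected REINFORCE with any sufficiently small constant step size has negative linear regret.

### 6.1 The Largest Possible Gain

We now consider arbitrary learners, under Assumptions 1 and 2 only.

**Lemma 4.** For all $\theta$ and $s$, $\|\nabla V^\theta(s)\|\le9Gt_{\mathrm{mix}}^{3/2}$. Consequently, every learner satisfies

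$$|D_T|\le9Gt_{\mathrm{mix}}^{3/2}\sum_{t<T}\mathbf E\|\vartheta_{t+1}-\vartheta_t\|.$$

Subtracting a bounded function $\varphi(\theta)$ from $V^\theta$ changes $D_T$ by only a bounded amount. The exact constant must account for this freedom. Define

$$\kappa=\inf_\varphi\ \limsup_{J(\theta)\to J^*}\ \sum_sd^\theta(s)\big\|\nabla V^\theta(s)-\nabla\varphi(\theta)\big\|,$$

$$\kappa_0=\inf_\varphi\ \limsup_{J(\theta)\to J^*}\ \Big\|\sum_sd^\theta(s)\nabla V^\theta(s)-\nabla\varphi(\theta)\Big\|.$$

The infima are over bounded functions on $\mathbb R^{\mathrm d}$ with bounded Lipschitz gradients. The limit superior means $\lim_{\eta\downarrow0}\sup_{\theta:J(\theta)\ge J^*-\eta}$.

**Theorem 3.** Under Assumptions 1 and 2, the following hold.

(a) For every $\epsilon>0$, there are $v_\epsilon,C_\epsilon>0$ such that every $v$-slow learner with $v\le v_\epsilon$ satisfies, for all $T$,

$$\mathbf E[\mathrm{Reg}_T]\ge-(\kappa+\epsilon)vT-C_\epsilon.$$

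(b) For every $v\in(0,1]$ and every $T$, some $v$-slow learner satisfies

$$\mathbf E[\mathrm{Reg}_T]\le-\kappa vT+Cv^{4/3}T+C.$$

(c) Both statements hold for oblivious learners with $\kappa_0$ in place of $\kappa$.

The learners in this theorem may know the MDP and choose their initial parameter.

**Remark 2.** Every maximizer $\theta^*$ gives the bound

$$\kappa\ge\min_{u\in\mathbb R^{\mathrm d}}\sum_sd^{\theta^*}(s)\|\nabla V^{\theta^*}(s)-u\|.\tag{3}$$

Suppose $J(\theta)\to J^*$ forces $\theta\to\theta^*$. Then only $\nabla\varphi(\theta^*)$ matters, so (3) is an equality and $\kappa_0=0$. By (1), $\kappa>0$ exactly when $h^{\theta^*}\not\equiv0$. In this case, and under Assumption 4, look-ahead PG obtains a first-order gain whenever any slow learner can.

**Proposition 1.** Each of the following occurs under Assumptions 1 and 2.

(a) $G=1$ and $\kappa\ge t_{\mathrm{mix}}^{3/2}/68$, with $t_{\mathrm{mix}}$ arbitrarily large.

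(b) For some $c'>0$ and all small $v$, every $v$-slow learner has $\mathbf E[\mathrm{Reg}_T]\ge-\kappa vT+c'v^{4/3}T-C$.

(c) $J$ is constant and $\kappa_0>0$.

Parts (a) and (b) show that the exponents in Lemma 4 and Theorem 3(b) are optimal. Part (c) shows that a learner can gain by moving among equally good policies without observing anything.

## 7 Conclusion

We computed the drift term in the regret of average reward PG. It has the same order as the optimization error and can make the regret negative. We also found the largest first-order gain of a slowly moving learner and its sharp dependence on the mixing time.

Our exact formula for PG concerns a fixed epoch length, an asymptotically unbiased estimator, and a nondegenerate optimum. Extending it to biased critics and to manifolds of optima remains open, as does attaining $\kappa$ with a model-free algorithm.

## A Proofs for the Sections of Algorithm and Convergence Analysis

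Throughout the appendices, $\tau=t_{\mathrm{mix}}$. We use the mixing and regularity facts of Lemma 5 in Appendix C freely.

### A.1 Proof of Lemma 1

Action probabilities are bounded below on $\Theta_0$. By irreducibility, after any history each given pair $(s,a)$ is played within $|\mathcal S|$ steps with probability bounded below. Hence, after $t=kH$ steps, $n(s,a)\ge t/C$ except with probability exponentially small in $t$.

The process $n(s,a,s')-n(s,a)P(s'|s,a)$ is a martingale with increments bounded by $1$, so its fourth moment is $\mathcal O(t^2)$. The model error $\varepsilon=\|\hat P-P\|_\infty+\|\hat r-r\|_\infty$ therefore satisfies $\mathbf E\varepsilon^4=\mathcal O(t^{-2})$.

The $Q$ function is smooth in the model and the policy wherever the induced chain is ergodic. By compactness of $\Theta_0$, its error is at most $C\varepsilon$ when $\varepsilon$ is below a fixed constant. Since $|Q^\theta|\le3\tau$, clipping preserves this bound and extends it to all $\varepsilon$. ∎

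### A.2 Proof of Lemma 2

Put $x_k=\theta_k-\theta^*$ and $y_k=s_{(k-1)H}$, and let $\mathcal F_k$ be the history up to $y_k$. Let $m(\theta,s)$ be the mean of $\omega(\theta,\mathcal T)$ for an epoch that starts at $s$. Define

$$U(\theta,\cdot)=\sum_{j\ge0}(P^\theta)^{jH}\big(m(\theta,\cdot)-\nabla J(\theta)\big).$$

This equals $(I-(P^\theta)^H+\mathbf 1(d^\theta)^\top)^{-1}(m-\nabla J)$, so it is bounded and Lipschitz on $\Theta_0$. By construction,

$$\mathbf E[\omega_k+U(\theta_k,y_{k+1})-U(\theta_k,y_k)\mid\mathcal F_k]=\nabla J(\theta_k).\tag{4}$$

**(a)** Set

$$L_k=\|x_k\|^4+4\alpha_k\|x_k\|^2\langle x_k,U(\theta_k,y_k)\rangle.$$

Young's inequality gives

$$\big|L_k-\|x_k\|^4\big|\le\tfrac12\|x_k\|^4+C\alpha_k^4.\tag{5}$$

Projection does not increase the distance to $\theta^*$, and $\|x_{k+1}-x_k\|\le C\alpha_k$. Also $\alpha_k-\alpha_{k+1}\le\alpha_k^2$ for large $k$. Expanding gives

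$$\begin{aligned}L_{k+1}-L_k\le{}&4\alpha_k\|x_k\|^2\langle x_k,\omega_k+U(\theta_k,y_{k+1})-U(\theta_k,y_k)\rangle\\&+C\big(\alpha_k\|x_k\|^3\|e_k\|+\alpha_k^2\|x_k\|^2+\alpha_k^4\big).\end{aligned}$$

By (4) and Assumption 4, the first line has expectation at most $-4\mu\alpha_k\mathbf E\|x_k\|^4$. By Young's inequality, the second line is at most $2\mu\alpha_k\|x_k\|^4+C\alpha_k(\alpha_k^2+\|e_k\|^4)$. Assumption 3 and (5) now give, for large $k$,

$$\mathbf EL_{k+1}\le(1-\mu\alpha_k)\mathbf EL_k+C_1\alpha_k^3.$$

Since $\alpha_k^2-\alpha_{k+1}^2=o(\alpha_k^3)$, the sequence $\ell_k=\mathbf EL_k-2C_1\alpha_k^2/\mu$ eventually satisfies $\ell_{k+1}\le(1-\mu\alpha_k)\ell_k$. The product of these factors is $o(\alpha_k^2)$ because $\beta<1$. Thus $\mathbf EL_k\le C\alpha_k^2$ for large $k$, and (5) proves (a).

**(b)** The conditional mean of $F(\theta_k,\mathcal T_k)$ given $\mathcal F_k$ is a function of $(\theta_k,y_k)$ that is Lipschitz in $\theta_k$. By (a), replacing $\theta_k$ with $\theta^*$ costs $\mathcal O(\sqrt{\alpha_k})$.

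The law $\nu_k$ of $y_k$ satisfies $\nu_{k+1}=\nu_k(P^{\theta^*})^H+\eta_k$, where $\eta_k$ has total mass zero and $\|\eta_k\|_1\le C\mathbf E\|x_k\|$. Consequently,

$$\|\nu_k-d^{\theta^*}\|_1\le2\cdot2^{-\lfloor(k-1)H/\tau\rfloor}+C\sum_{j=0}^{k-2}2^{-\lfloor jH/\tau\rfloor}\mathbf E\|x_{k-1-j}\|.$$

The terms with $j\le k/2$ sum to $\mathcal O(\sqrt{\alpha_k})$. The remaining terms are exponentially small in $k$. ∎

### A.3 Proof of Theorem 1

Write $x_{k+1}-x_k=\alpha_k(\omega_k+\tilde e_k)$, so that $\tilde e_k$ includes the effect of projection. This vector is bounded. For small $\alpha$, projection acts only when $\|x_k\|$ exceeds a fixed positive constant. Hence

$$\|\tilde e_k\|\le\|e_k\|+C\|x_k\|^2.\tag{6}$$

Define $M_k=\|x_k\|^2/(4\alpha_k)+\frac12\langle x_k,U(\theta_k,y_k)\rangle$. Expanding gives

$$\begin{aligned}M_{k+1}-M_k={}&\tfrac12\langle x_k,\omega_k+U(\theta_k,y_{k+1})-U(\theta_k,y_k)\rangle\\&+\tfrac{\alpha_k}4\big(\|\omega_k\|^2+2\langle\omega_k,U(\theta_k,y_{k+1})\rangle\big)+R_k,\end{aligned}$$

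where

$$|R_k|\le C\Big((\|x_k\|+\alpha_k)(\|\tilde e_k\|+\alpha_k)+(\alpha_{k+1}^{-1}-\alpha_k^{-1})\|x_{k+1}\|^2\Big).$$

We have $\alpha_{k+1}^{-1}-\alpha_k^{-1}\to0$ and $\mathbf E\|e_k\|^2=o(\alpha_k)$. Thus Lemma 2(a) and (6) give $\mathbf E|R_k|\le C\alpha_k^{3/2}+o(\alpha_k)$.

By (4), the first line has conditional mean $\frac12\langle x_k,\nabla J(\theta_k)\rangle$. Since $J$ is $C^3$ and $\nabla J(\theta^*)=0$, this equals $J(\theta_k)-J^*+\mathcal O(\|x_k\|^3)$.

By the definition of $U$, the bracket in the second line has mean $\sigma_\omega^2$ under $\mathbf E_*$. Lemma 2(b) therefore gives

$$\mathbf E[J^*-J(\theta_k)]=\tfrac14\sigma_\omega^2\alpha_k-\mathbf E[M_{k+1}-M_k]+\mathcal O(\alpha_k^{3/2})+o(\alpha_k).$$

Sum over $k$ and divide by $\Sigma_K\to\infty$. The sequence $\mathbf EM_k$ is bounded by Lemma 2(a), so the claim follows. ∎

## B Proofs for the Section of Regret Analysis

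### B.1 Proof of Lemma 3

Only epoch boundaries contribute to $D_{KH}$. Since $\nabla V^\theta$ is bounded and Lipschitz,

$$V^{\theta_{k+1}}(y_{k+1})-V^{\theta_k}(y_{k+1})=\alpha_k\langle\omega_k,\nabla V^{\theta_k}(y_{k+1})\rangle+\mathcal O(\alpha_k\|\tilde e_k\|+\alpha_k^2).$$

By (6), the error has expectation $\mathcal O(\alpha_k^{3/2})$ for large $k$. Apply Lemma 2(b) to the inner product and sum over $k$. ∎

### B.2 Proof of Theorem 2

The general formula follows from (2), Theorem 1, and Lemma 3.

For the special cases, we drop the superscript $\theta^*$. By (1), $\nabla V=\sum_{j\ge0}P^jh$ up to a constant vector. That vector does not affect $c$, because $\mathbf E_*\omega_1=0$.

For a standard estimator and $u\ge H$, the conditional mean of $\xi_u$ given the history up to $s_H$ is $P^{u-H}h(s_H)$. Therefore

$$\gamma:=\mathbf E_*\langle\omega_1,\nabla V(s_H)\rangle=\frac1H\sum_{0\le t<H\le u}\mathbf E_*\langle\xi_t,\xi_u\rangle.$$

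Grouping the samples into epochs gives $\sigma_\infty^2=H\sigma_\omega^2=\sigma_H^2+2\gamma$. Hence

$$c=\frac{\sigma_\infty^2}4-\frac{\sigma_\infty^2-\sigma_H^2}2=\frac{2\sigma_H^2-\sigma_\infty^2}4.$$

For the look-ahead estimator, $\sigma_\omega^2=\sigma_\infty^2$ and

$$\mathbf E_*\langle h(s_1),\nabla V(s_1)\rangle=\sum_{j\ge0}\mathbf E_*\langle h(s_0),h(s_j)\rangle=\frac{\sigma_\infty^2+\sigma_1^2}2.$$

Substituting gives the second formula. ∎

### B.3 Proof of Corollary 1

Theorem 2 applies by Lemma 1, and it gives $c\le-\frac12\mathbf E_*\|h(s_0)\|^2<0$. If $\beta=0$, take $\alpha$ small enough that $C\sqrt\alpha<|c|$. Convergence for $\beta>0$ is Lemma 2(a).

Under the rank condition, the directional derivatives of $\pi_\theta(\cdot|s)$ at $\theta^*$ span all vectors whose entries sum to zero. Thus $h(s)=0$ forces $Q(s,\cdot)$ to be constant. If this holds in every state, then

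$$r(s,a)=J^*+V(s)-\sum_{s'}P(s'|s,a)V(s')\qquad\text{for all }s,a.$$

Expected rewards then telescope under every policy, so every policy has average reward $J^*$. ∎

### B.4 Proof of Lemma 4

Fix $\theta$ and $s_0$, and drop the superscript $\theta$. The variables $\delta_t=r(s_t,a_t)-J+V(s_{t+1})-V(s_t)$ are martingale differences, and $\mathbf E[\delta_t\psi(s_t,a_t)\mid s_t]=h(s_t)$.

The sum $\sum_{t<\tau}\delta_t$ lies in an interval of length $3\tau$. Hence $\sum_{t<\tau}\mathbf E\delta_t^2\le9\tau^2/4$. By Cauchy–Schwarz,

$$\Big\|\sum_{t<\tau}P^th(s_0)\Big\|\le G\sum_{t<\tau}\mathbf E|\delta_t|\le\tfrac32G\tau^{3/2}.\tag{7}$$

Averaging over $s_0\sim d$ shows that

$$\|\nabla J\|\le\tfrac32G\sqrt\tau\tag{8}$$

for every reward function with values in $[0,1]$.

Iterating (1) gives $\nabla V=\sum_{t<\tau}P^th-\tau\nabla J+P^\tau\nabla V$. By (7), $\operatorname{diam}\nabla V\le3G\tau^{3/2}+\frac12\operatorname{diam}\nabla V$, where the diameter is taken over states. Thus $\operatorname{diam}\nabla V\le6G\tau^{3/2}$.

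Finally, differentiating $\sum_sd(s)V(s)=0$ gives $\sum_sd(s)\nabla V(s)=-\sum_sV(s)\nabla d(s)$. Apply (8) to the fixed reward function $(V-\min V)/(2\tau)$. This bounds the norm of that vector by $3G\tau^{3/2}$. Adding the bounds on the mean and the diameter proves the lemma. ∎

### B.5 Proof of Theorem 3

Put $f^\theta=\nabla V^\theta$, and call

$$J(\vartheta_t)+\langle\vartheta_{t+1}-\vartheta_t,f^{\vartheta_t}(s_{t+1})\rangle$$

the *payoff* at time $t$. By (2) and Taylor's theorem, every $v$-slow learner satisfies

$$\mathbf E[\mathrm{Reg}_T]=TJ^*-\mathbf E[\text{total payoff}]+\mathcal O(1+v^2T).\tag{9}$$

**(a)** Choose $\varphi$ and $\eta>0$ such that $F(\theta,s)=\|f^\theta(s)-\nabla\varphi(\theta)\|$ has stationary mean $\bar F(\theta)\le\kappa+\epsilon/2$ whenever $J(\theta)\ge J^*-\eta$. The payoff at time $t$ is at most

$$J(\vartheta_t)+vF(\vartheta_t,s_{t+1})+\varphi(\vartheta_{t+1})-\varphi(\vartheta_t)+C_\varphi v^2.$$

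The $\varphi$ terms telescope. By Lemma 6(a), the expected total payoff is at most

$$\sum_{t<T}\mathbf E[J(\vartheta_t)+v\bar F(\vartheta_t)]+C_\varphi(1+v^2T).$$

If $v\sup\bar F\le\eta$, every summand is at most $J^*+(\kappa+\epsilon/2)v$. For small $v$, the terms of order $v^2T$ here and in (9) total at most $\epsilon vT/2$. This proves (a).

**(b)** We construct an admissible $\varphi$ from the optimal payoff.

*Step 1: a Bellman inequality.* Define

$$(\mathcal Bw)(\theta,s)=J(\theta)+\sum_{s'}P^\theta(s,s')\max_{\|u\|\le v}\big[\langle u,f^\theta(s')\rangle+w(\theta+u,s')\big].$$

The functions $w_n=\mathcal B^n0$ are bounded and continuous. Following the maximizers gives a $v$-slow learner with expected $n$-step payoff $w_n(\theta,s)$ from $(\theta,s)$. Let $\lambda=\sup_{\theta,s}w_T(\theta,s)/T$. Then $J^*\le\lambda\le J^*+Cv$.

Choose $(\theta,s)$ with $w_T(\theta,s)\ge T\lambda-1$. A learner can start at $\theta$, wait for the trajectory to reach $s$, and then follow this plan. The expected wait and the one-step payoffs are bounded, so its expected payoff in the first $T$ steps is at least $T\lambda-C$. By (9), it suffices to prove

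$$\kappa v\le\lambda-J^*+Cv^{4/3}.\tag{10}$$

Set $w=\frac1T\sum_{n<T}w_n$. Since $\mathcal B$ is convex, $\mathcal Bw\le w+w_T/T\le w+\lambda$. Write $g(\theta)=\lambda-J(\theta)\ge0$ and

$$\Gamma(\theta,s)=\max_{\|u\|\le v}\big[\langle u,f^\theta(s)\rangle+w(\theta+u,s)-w(\theta,s)\big]\ge0.$$

The inequality $\mathcal Bw\le w+\lambda$ becomes

$$P^\theta\Gamma(\theta,\cdot)\le g(\theta)+(I-P^\theta)w(\theta,\cdot).$$

The right side is nonnegative and has mean $g(\theta)$ under $d^\theta$, so it lies in $[0,t_{\mathrm{hit}}g(\theta)]$. Averaging under $d^\theta$ gives the first bound below. Applying $(P^\theta)^t$ to $(I-P^\theta)w$ and summing over $t\ge0$ gives the second:

$$\sum_sd^\theta(s)\Gamma(\theta,s)\le g(\theta),\qquad\operatorname{diam}w(\theta,\cdot)\le2\tau t_{\mathrm{hit}}g(\theta).\tag{11}$$

*Step 2: smoothing.* Put $\delta=v^{2/3}$, so that $\delta^2\le v\le\delta$. Fix a smooth probability density supported in the unit ball, and let $\chi$ be its rescaling to radius $\delta$. Define $\tilde w(\cdot,s)=w(\cdot,s)*\chi$. For one fixed state $s^\circ$, set $\varphi=-\tilde w(\cdot,s^\circ)$. This function is admissible because $w$ is bounded.

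Take any $\theta$ with $J^*-J(\theta)\le\delta^2$. Since $\nabla J$ is Lipschitz on $\mathbb R^{\mathrm d}$, we have $\|\nabla J(\theta)\|^2\le C(J^*-J(\theta))$. On the ball of radius $2\delta$ around $\theta$, it follows that

$$g\le\lambda-J^*+C\delta^2\le Cv.\tag{12}$$

By (11), $\Gamma\le Cv$ on this ball. Hence $w(\cdot,s)$ changes by at most $Cv$ between points of the ball at distance at most $v$. Its oscillation over the whole ball is therefore at most $C\delta$. Also by (11), $|w(\cdot,s)-w(\cdot,s^\circ)|\le Cv$ there.

The first and second derivatives of $\chi$ integrate to zero and have $L^1$ norms $\mathcal O(\delta^{-1})$ and $\mathcal O(\delta^{-2})$. Thus, for $\|u\|\le v$,

$$\|\nabla^2\tilde w(\theta+u,s)\|\le C/\delta,\qquad\|\nabla\tilde w(\theta,s)+\nabla\varphi(\theta)\|\le Cv/\delta.\tag{13}$$

*Step 3: comparison with $\kappa$.* Choose $u_s$ of norm $v$ in the direction of $f^\theta(s)-\nabla\varphi(\theta)$, arbitrarily if this vector is zero. Let $\|\theta'-\theta\|\le\delta$. Since $f$ and $d$ are Lipschitz and $0\le\Gamma(\theta',\cdot)\le Cv$, (11) and (12) give

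$$\begin{aligned}\sum_sd^\theta(s)\big[\langle u_s,f^\theta(s)\rangle+w(\theta'+u_s,s)-w(\theta',s)\big]&\le\sum_sd^{\theta'}(s)\Gamma(\theta',s)+Cv\delta\\&\le\lambda-J^*+C\delta^2.\end{aligned}$$

Integrate over $\theta'$ against $\chi(\theta-\theta')$. The difference of $w$ becomes $\tilde w(\theta+u_s,s)-\tilde w(\theta,s)$. By (13), this is at least $-\langle u_s,\nabla\varphi(\theta)\rangle-Cv^2/\delta$. Therefore

$$v\sum_sd^\theta(s)\|f^\theta(s)-\nabla\varphi(\theta)\|\le\lambda-J^*+C(\delta^2+v^2/\delta).$$

The same $\varphi$ works for all $\theta$ with $J^*-J(\theta)\le\delta^2$. Since $\delta^2=v^2/\delta=v^{4/3}$, this proves (10).

**(c)** Condition on the learner's private randomness. By Lemma 6(b), (9) remains valid when $f^\theta(s)$ is replaced by $\sum_sd^\theta(s)f^\theta(s)$. The resulting payoff problem has a single state, and its optimal plans are oblivious. The proofs of (a) and (b) used only that $f$ is bounded and Lipschitz, so they apply to this problem. Its constant is $\kappa_0$. ∎

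### B.6 Proof of Proposition 1

**(a)** Let $n\ge3$ be odd. A state is $(z,b_1,\dots,b_n)\in\{\pm1\}^{n+1}$, and its reward is $1$ if $\sum_ib_i>0$ and $0$ otherwise. The action $a$ is a sign with mean $\frac12\sin\theta$, so $G=1$ is valid. With probability $1/n$, the whole state is resampled uniformly. Otherwise, a uniformly chosen $b_i$ is replaced by $za$.

Resampling makes the MDP ergodic and gives $t_{\mathrm{mix}}\le2n$. The symmetry $(z,b)\mapsto(-z,-b)$ gives $J\equiv1/2$. It also shows that every reward after a resampling has mean $1/2$. With $q=1-1/n$, we therefore have

$$V^\theta(s)=\sum_{t\ge0}q^t\Big(\Pr(r_t=1\mid s_0=s,\text{ no resampling by time }t)-\tfrac12\Big).$$

Condition on no resampling and on the sequence of chosen coordinates. The overwritten coordinates are independent, and each equals $1$ with probability $\frac12+\frac z4\sin\theta$. Call a coordinate pivotal if the other $n-1$ coordinates sum to zero. At $\theta=0$, the derivative of the displayed probability is $z/4$ times the expected number of overwritten pivotal coordinates.

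The stationary distribution at $\theta=0$ is uniform. From this distribution, given the chosen coordinates, each coordinate is pivotal with probability $\binom{n-1}{(n-1)/2}2^{1-n}\ge1/(2\sqrt n)$. On average, $n(1-q^t)$ coordinates have been overwritten by time $t$. Hence

$$\mathbf E_{d^0}[z\nabla V^0]\ge\frac{\sqrt n}8\sum_{t\ge0}q^t(1-q^t)=\frac{\sqrt n}8\cdot\frac{n(n-1)}{2n-1}\ge\frac{n^{3/2}}{24}.$$

Since $\mathbf Ez=0$, we have $\mathbf E|\nabla V^0-u|\ge\mathbf E[z\nabla V^0]$ for every $u$. Thus (3) gives $\kappa\ge n^{3/2}/24\ge t_{\mathrm{mix}}^{3/2}/68$. Lemma 4 forces $t_{\mathrm{mix}}\to\infty$ as $n\to\infty$.

**(b)** Take Example 1 with $p=1/2$. Then $V^\theta(s)=s\sin\theta/8$, and (3) together with the choice $\varphi=0$ gives $\kappa=1/8$.

Put $\delta=v^{2/3}$, $R(\theta)=\sqrt{\delta^2+\sin^2\theta}$, and $\Phi=-R/32$. Then $|\Phi'|\le1/32$ and

$$\Phi''=\frac1{32}\left(\frac{\sin^2\theta}R-\frac{\delta^2\cos^2\theta}{R^3}\right).$$

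Thus $\Phi''\le1/32$ everywhere. For small $v$, we also have $\Phi''\le-1/(C\delta)$ within distance $2\delta$ of $2\pi\mathbb Z$.

The next state is uniform and independent of the past, and $\Phi$ is bounded. By (2) and telescoping, it suffices to show that, for every $\theta$,

$$J(\theta)+\frac12\sum_{s=\pm1}\max_{|u|\le v}\Big[\tfrac s8\big(\sin(\theta+u)-\sin\theta\big)+\Phi(\theta+u)-\Phi(\theta)\Big]\le J^*+\frac v8-c'v^{4/3}.$$

If $\cos\theta<1/2$, then $J(\theta)\le J^*-1/16$, and the inequality holds for small $v$. Otherwise, the bracket is monotone in $u$ and is maximized at $u=sv$. The left side is then at most

$$J(\theta)+\frac v8+\frac{v^2}2\max_{|u|\le v}\Phi''(\theta+u).$$

Within distance $\delta$ of $2\pi\mathbb Z$, the last term is at most $-v^2/(C\delta)$. Elsewhere, $J(\theta)\le J^*-\delta^2/C$ and the last term is at most $v^2/64$. Both cases give the required inequality.

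**(c)** Let $s\in\{\pm1\}$, and let an action be a pair of signs $(a,b)$. The next state has mean $a/2$, and the reward is $(1+b)/2$. The policy draws $a$ and $b$ independently, with means $\frac12\cos\theta$ and $\frac12(s-\frac14\cos\theta)\sin\theta$.

Under $\pi_\theta$, the next state has mean $\frac14\cos\theta$ from either state. Hence $J\equiv1/2$ and $V^\theta(s)=\frac14(s-\frac14\cos\theta)\sin\theta$. It follows that $\sum_sd^\theta(s)\nabla V^\theta(s)=\sin^2\theta/16$.

The derivative of a bounded function has long-run average zero, so $\kappa_0\ge1/32$. The choice $\varphi'=\sin^2\theta/16-1/32$ gives equality. ∎

## C Some Auxiliary Lemmas for the Proofs

For a scalar or vector function on $\mathcal S$, write $\operatorname{diam}f=\max_{s,s'}\|f(s)-f(s')\|$. Let $Z^\theta=(I-P^\theta+\mathbf 1(d^\theta)^\top)^{-1}$.

**Lemma 5.** Under Assumptions 1 and 2, the following hold.

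(a) The matrix $(P^\theta)^t$ contracts diameters of functions, and norms of signed measures of total mass zero, by the factor $2^{-\lfloor t/\tau\rfloor}$. In particular, $\|V^\theta\|_\infty\le\operatorname{diam}V^\theta\le2\tau$.

(b) The maps $d^\theta$, $Z^\theta$, $V^\theta$, $\nabla J(\theta)$, and $\nabla V^\theta$ are bounded and Lipschitz on $\mathbb R^{\mathrm d}$.

(c) Expected hitting times of states under $P^\theta$ are bounded uniformly in $\theta$.

*Proof.* Any two rows of $(P^\theta)^\tau$ are within total variation distance $1/2$. This gives the contraction in (a). Summing it over $t$ bounds the diameter of $V^\theta$, whose stationary mean is zero.

For (b), the series $Z=I+\sum_{t\ge1}(P^t-\mathbf 1d^\top)$ gives $\|Z\|_\infty\le1+4\tau$. The derivative $\nabla\pi=\pi\psi$ is bounded and Lipschitz. Moreover,

$$\partial d^\top=d^\top(\partial P)Z,\qquad\partial Z=Z(\partial P-\mathbf 1\partial d^\top)Z,\qquad V=Zr^\theta-J\mathbf 1.$$

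Thus $d$ and $Z$ are Lipschitz. The other maps are sums of products of bounded Lipschitz functions.

For (c), part (a) shows that after $\tau\lceil\log_2(2t_{\mathrm{hit}})\rceil$ steps from any start, each state has probability at least $1/(2t_{\mathrm{hit}})$. ∎

**Lemma 6.** Consider a $v$-slow learner with $v\le1$.

(a) Let $F(\theta,s)$ be bounded and Lipschitz in $\theta$, and put $\bar F(\theta)=\sum_sd^\theta(s)F(\theta,s)$. Then

$$\Big|\sum_{t<T}\mathbf E[F(\vartheta_t,s_{t+1})-\bar F(\vartheta_t)]\Big|\le C_F(1+vT).$$

(b) If the parameters are deterministic, then the law of $s_{t+1}$ is within total variation distance $C(v+2^{-t/\tau})$ of $d^{\vartheta_t}$.

*Proof.* For (a), the function $W^\theta=Z^\theta(F(\theta,\cdot)-\bar F(\theta))$ is bounded and Lipschitz, and it satisfies $F-\bar F=W^\theta-P^\theta W^\theta$. Hence

$$\mathbf E[F(\vartheta_t,s_t)-\bar F(\vartheta_t)]=\mathbf E[W^{\vartheta_t}(s_t)-W^{\vartheta_{t+1}}(s_{t+1})]+\mathcal O(v).$$

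Sum over $t$ and use $F(\vartheta_t,s_{t+1})=F(\vartheta_{t+1},s_{t+1})+\mathcal O(v)$.

For (b), let $\varepsilon_t$ be the distance between the law of $s_t$ and $d^{\vartheta_t}$. Freezing the parameter for $\tau$ steps changes the transition law and the stationary distribution by $\mathcal O(v)$. Lemma 5(a) then gives $\varepsilon_{t+\tau}\le\varepsilon_t/2+Cv$. Iterate this inequality and use $\|d^{\vartheta_{t+1}}-d^{\vartheta_t}\|_1\le Cv$. ∎
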